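\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}
\newcommand{\rd}{\mathrm d}
\newcommand{\OX}{\overline X}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ee}{\mathfrak e}
\newcommand{\MM}{\mathcal M}
\newcommand{\BB}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The rescaled CBO with arbitrary parameters]{Global convergence of the rescaled Consensus--Based Optimization for all parameters, and a sharp swarm size for multiple minimizers}
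\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the rescaled Consensus--Based Optimization (CBO) method with an arbitrary scaling $\kappa\in(0,1]$ and arbitrary positive drift and noise parameters. If the minimizer is unique and the inverse temperature $\alpha$ is large, every mean--field solution with a finite first moment converges exponentially fast to an invariant measure of explicit form. The constants are uniform in $\alpha$ and the rate is asymptotically optimal. The consensus point converges to the minimizer as $t,\alpha\to\infty$ in any order, and along every cooling schedule. For finitely many non--degenerate minimizers in convex position, we show that the mean--field consensus point stays away from all of them. The consensus point of $N$ particles in $\RR^d$ approaches the set of minimizers, as $N,\alpha\to\infty$, if and only if $N=o(\alpha^{d/2})$.
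\end{abstract}

\maketitle

\section{Introduction}

Consensus--Based Optimization (CBO) \cite{PTTM,CCTT} searches for the global minimizers of a non--convex, non--smooth function $f:\RR^d\to\RR$ using only its values. A swarm of particles explores at random while drifting towards the \textit{consensus point}
\[
\mm_\alpha(\nu):=\frac{\int x\,e^{-\alpha f(x)}\,\nu(\rd x)}{\int e^{-\alpha f(x)}\,\nu(\rd x)}
\]
of its own distribution $\nu$. This paper concerns the \textit{rescaled} CBO of \cite{HK,HKS},
\begin{equation}\label{particle}
\rd X^i_t=-\lambda\big(X^i_t-\kappa\mm_\alpha(\rho^N_t)\big)\rd t+\sigma\Big(\delta I_d+D\big(X^i_t-\kappa\mm_\alpha(\rho^N_t)\big)\Big)\rd B^i_t,\quad 1\le i\le N.
\end{equation}
Here $\lambda,\sigma,\delta>0$, $\kappa\in(0,1]$, $D(x)=\operatorname{diag}(|x_1|,\dots,|x_d|)$, the $B^i$ are independent Brownian motions, and $\rho^N_t$ is the empirical measure. The mean--field dynamics is
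\begin{equation}\label{MF}
\rd \OX_t=-\lambda\big(\OX_t-\kappa\mm_\alpha(\rho_t)\big)\rd t+\sigma\Big(\delta I_d+D\big(\OX_t-\kappa\mm_\alpha(\rho_t)\big)\Big)\rd B_t,\quad \rho_t=\operatorname{Law}(\OX_t).
\end{equation}
We write $\MM$ for the set of global minimizers of $f$.

\subsection{The long--time problem in the literature}

For the standard CBO ($\kappa=1$, $\delta=0$), convergence to a point near the minimizer is proved in \cite{CCTT} for well--prepared data, and any prescribed accuracy is reached in finite time in \cite{FKR}. Huang, Kouhkouh and Sun \cite{HKS} use \eqref{MF} to send both $t$ and $\alpha$ to infinity. For small $\kappa$, large $\lambda$, and $\rho_0$ with a finite fourth moment, their main results \cite[Corollaries 4.4 and 4.10]{HKS} read
\begin{align}
&\lim_{\alpha\to\infty}\lim_{t\to\infty}\mm_\alpha(\rho_t)=\lim_{\alpha\to\infty}\lim_{t\to\infty}\kappa^{-1}\EE[\OX_t]=x_*&&\text{if }\MM=\{x_*\},\label{old1}\\
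&\lim_{\alpha\to\infty}\lim_{t\to\infty}\dist(\mm_\alpha(\rho_t),\MM)=0&&\text{for multiple minimizers.}\label{old2}
\end{align}

The closest later results treat a unique minimizer and \textit{additive} noise, for which $\rho_t$ is an explicit Gaussian convolution. Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} prove exponential convergence to a Gaussian invariant measure whose mean tends to $x_*$. They assume four moments, and state their estimate with a threshold on $\alpha$ depending on $\rho_0$ and a prefactor depending on $\alpha$. Bianchi, Dragomir and Priser \cite{BDP} obtain long--time bounds, also for particles, for a clipped model with smooth $f$, Gaussian data and noise of order $\alpha^{-1/2}$. For \eqref{particle} itself, a uniform--in--time mean--field limit is proved in \cite{HK} when $\kappa$ is small in terms of $\alpha$.

\subsection{Motivation: two obstructions}

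The proof of \eqref{old1} uses a contraction which requires $\kappa L_{\mm}^2<2$, where $L_\mm$ is a local Lipschitz constant of $\mm_\alpha$ for the distance $\WW_2$; see \cite[Lemma 2.8 and Remark 3.6]{HKS}. This constant diverges with $\alpha$. Indeed, moving a mass $\eps$ from a Dirac measure at $y\ne x_*$ to $x_*$ costs $\sqrt\eps\,|y-x_*|$, and moves $\mm_\alpha$ by $|y-x_*|$ in the limit $\alpha\to\infty$. Hence that argument does not reach $\alpha\to\infty$ for any fixed $\kappa$. Moreover, the best values of $\kappa$ in the experiments of \cite{HKS} are close to $1$.

The second obstruction is that a weighted mean can fall between the minimizers, a phenomenon which motivated the models of \cite{BRW,FS}. We shall see that \eqref{old2} is false, already for two wells. Its proof uses the inequality $\inf_{z\in\MM}\int|x-z|\,\eta(\rd x)\le\int\dist(x,\MM)\,\eta(\rd x)$, which fails when $\eta$ is shared between two minimizers. Yet the simulations of \cite{HKS} do select a minimizer, and this calls for an explanation.

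\subsection{Highlights}

We keep the standing assumption of \cite{HKS} on $f$. Let $\ee_\alpha$ be the mean distance to $\MM$ under the Gibbs measure proportional to $e^{-\alpha f}\rd x$. It tends to $0$.

\begin{itemize}
\item \textbf{No restriction on the parameters} (Theorems \ref{thm:long} and \ref{thm:single}). Let $\MM=\{x_*\}$ and let $\lambda,\sigma,\delta>0$ be arbitrary. There are $\alpha_0$ and $C$ such that, for all $\alpha\ge\alpha_0$ and $\kappa\in(0,1]$, the invariant measure $\rho^\alpha_*$ is unique, and every solution with $R_0:=1+\EE|\OX_0|<\infty$ satisfies
\begin{align*}
\WW_1(\rho_t,\rho^\alpha_*)&\le CR_0^2\,e^{-(\lambda-C\kappa\ee_\alpha)t}&&\text{for }t\ge0,\\
|\mm_\alpha(\rho_t)-x_*|&\le C\ee_\alpha&&\text{for }t\ge1+\tfrac2\lambda\log R_0.
\end{align*}
Neither the limiting rate $\lambda$ nor the order $\ee_\alpha$ can be improved in general.

\item \textbf{Joint limits and cooling} (Theorem \ref{thm:single}). The limits in \eqref{old1} hold jointly in $(t,\alpha)$. Convergence also holds for every continuous schedule $\alpha(t)\to\infty$, however fast. This settles a problem listed in \cite[Section 6.2]{HKS}.

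\item \textbf{Multiple minimizers} (Theorems \ref{thm:laplace}, \ref{thm:multi} and \ref{thm:particle}). Statement \eqref{old2} holds, with a rate, once $\MM$ is replaced by its convex hull. For finitely many non--degenerate minimizers in convex position, it fails for $\MM$ itself, for all parameters and initial laws. For the particle system, as $N,\alpha\to\infty$,
\[
\dist(\mm_\alpha(\rho^N_t),\MM)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad N\alpha^{-d/2}\to0 .
\]
This holds at every fixed $t>0$ for all parameters. It holds for arbitrarily large times under the condition \eqref{cond}, which does not involve $\alpha$ and covers the parameter regime of \cite{HKS}.
\end{itemize}

\subsection{Strategy and organization}

We regard $\kappa\mm_\alpha$ as a control acting on a linear equation, and use only its size, never its regularity.

\underline{\textit{Step 1.}} The control enters a fixed ball. Under any bounded adapted control, the swarm then has a density bounded above and below, down to the scale $N^{-1/d}$ (\textbf{Section \ref{sec:est}}).

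\underline{\textit{Step 2.}} The density depends on the control in a Lipschitz way in $L^\infty$. In this norm $\mm_\alpha$ has a Lipschitz constant of order $\ee_\alpha$ when the minimizer is unique, so a large $\alpha$ replaces a small $\kappa$ (\textbf{Section \ref{sec:inv}}). The idea of drawing a contraction from Laplace's principle appears in \cite{FHKM} in the Gaussian setting.

\underline{\textit{Step 3.}} Comparison with the Gibbs measure gives the mean--field results (\textbf{Section \ref{sec:conv}}). Comparison of the scales $N^{-1/d}$ and $\alpha^{-1/2}$ gives the threshold (\textbf{Section \ref{sec:part}}).

\textbf{Section \ref{sec:concl}} concludes, and \textbf{Appendix \ref{app}} rules out near ties between the best particles.

\section{Useful estimates}\label{sec:est}

We write $\nu(g)=\int g\,\rd\nu$ and identify a measure with its density. The closed ball is $\BB_r(z)$, and $\BB_r=\BB_r(0)$. The space $\mathscr P_p$ of laws with a finite $p$-th moment carries the Wasserstein distance $\WW_p$. Unless stated otherwise, constants $C$ depend only on $f,d,\lambda,\sigma,\delta$. The following is \cite[Assumption 2.1]{HKS} with the normalization $\min f=0$. It is in force throughout.

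\begin{assum}\label{A1}
We have $\min f=0$, and there are $L_f,c_u,c_\ell,M>0$ with
\[
|f(x)-f(y)|\le L_f(1+|x|+|y|)|x-y|,\qquad f(x)\le c_u(1+|x|^2)
\]
for all $x,y$, and $f(x)\ge c_\ell|x|^2$ for $|x|\ge M$. We set $q:=(c_u/c_\ell)^{1/2}$.
\end{assum}

\begin{lemma}\label{lem:m}
For every probability measure $\nu$ with $\nu(\BB_R)>0$,
\[
|\mm_\alpha(\nu)|^2\le M^2+q^2(1+R^2)+\frac1{\alpha c_\ell}\log\frac1{\nu(\BB_R)}.
\]
\end{lemma}

\begin{proof}
Let $\eta=e^{-\alpha f}\nu/\nu(e^{-\alpha f})$. Jensen's inequality gives
\[
e^{\alpha\eta(f)}\le\eta(e^{\alpha f})=1/\nu(e^{-\alpha f})\le e^{\alpha c_u(1+R^2)}/\nu(\BB_R).
\]
Moreover $|\mm_\alpha(\nu)|^2\le\eta(|\cdot|^2)\le M^2+\eta(f)/c_\ell$.
\end{proof}

\subsection{The controlled dynamics}

Given a locally bounded, progressively measurable \textit{control} $c_t\in\RR^d$, consider
\begin{equation}\label{ctrl}
\rd X_t=-\lambda(X_t-c_t)\,\rd t+\sigma\big(\delta I_d+D(X_t-c_t)\big)\rd B_t .
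\end{equation}
Its generator is
\[
\LL_c=\sum_{k=1}^d\big(a(x_k-c_k)\partial_{kk}-\lambda(x_k-c_k)\partial_k\big),\qquad a(y):=\frac{\sigma^2}2(\delta+|y|)^2.
\]
With $\beta:=2\lambda/\sigma^2$ and a normalizing constant $Z$, define the probability densities
\begin{equation}\label{Pi}
\mathsf p(y):=\frac1Z(\delta+|y|)^{-2-\beta}\exp\Big(-\frac{\beta\delta}{\delta+|y|}\Big),\qquad\Pi_c(x):=\prod_{k=1}^d\mathsf p(x_k-c_k).
\end{equation}
The law $\Pi_c$ lies in $\mathscr P_1$ and has mean $c$.

\begin{lemma}\label{lem:couple}
Let $X,X'$ solve \eqref{ctrl} with the same Brownian motion and deterministic controls $c,c'$. If $|c_t-c'_t|\le\zeta(t)$, where $\zeta>0$ is $C^1$ and non--increasing, then
\[
\EE|X_t-X'_t|\le Ce^{-\lambda t}\big(\EE|X_0-X'_0|+\zeta(0)\big)+C\int_0^te^{-\lambda(t-s)}\zeta(s)\,\rd s.
\]
For a constant control $c$, the only invariant probability measure of \eqref{ctrl} is $\Pi_c$.
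\end{lemma}

\begin{proof}
Condition on the initial points. Let $\Delta=(X-X')_k$ and $\psi=(\zeta^2+\Delta^2)^{1/2}$. The diffusion coefficient of $\Delta$ has modulus at most $\sigma(|\Delta|+\zeta)\le\sqrt2\sigma\psi$. Since $\dot\zeta\le0$, It\^o's formula bounds the drift of $\psi$ by
\[
-\lambda\Delta^2/\psi+\lambda\zeta+\sigma^2\zeta^2/\psi\le-\lambda\psi+(2\lambda+\sigma^2)\zeta .
\]
Take expectations, integrate, and sum over $k$.

A computation gives $(a\mathsf p)'+\lambda y\mathsf p=0$. Thus $\mathsf p(\cdot-c_k)$ is the normalized speed measure of the $k$-th coordinate, which is a non--explosive scalar diffusion, and so $\Pi_c$ is invariant. The estimate with $c=c'$, deterministic initial points and $\zeta\downarrow0$ gives uniqueness.
\end{proof}

The next lemma adapts the mollifier argument of \cite{FKR} to a moving center. For $0<\eps\le1$ let $\phi_\eps(x)=\prod_k(1-d\,x_k^2/\eps^2)_+^3$. This function is $C^2$, satisfies $0\le\phi_\eps\le1=\phi_\eps(0)$, and vanishes outside $\BB_\eps$.

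\begin{lemma}\label{lem:tube}
Let $\xi$ be a $C^1$ path and $k_s:=C\eps^{-2}(1+|c_s|^2+|\xi_s|^2+|\dot\xi_s|^2)$. Then
\begin{equation}\label{tube}
(\partial_s+\LL_{c_s})\big[\phi_\eps(x-\xi_s)\big]\ge-k_s\,\phi_\eps(x-\xi_s).
\end{equation}
In particular, if $c$ is deterministic and $X_{t_0}=\xi_{t_0}$, then $\PP(|X_t-\xi_t|\le\eps)\ge\exp(-\int_{t_0}^tk_s\rd s)$.
\end{lemma}

\begin{proof}
Let $g=1-y^2$ and $\psi=g^3$ for $|y|<1$. Since $g\le g^2+y^2$, we have for $A>0$ and $b\in\RR$
\[
A\psi''+b\psi'=g(24Ay^2-6Ag-6byg)\ge g(18Ay^2-6byg-6Ag^2)\ge-\Big(6A+\frac{b^2}{2A}\Big)\psi .
\]
Apply this to each factor, with $A=d\eps^{-2}a(x_k-c_k)$ and $b=-\sqrt d\,\eps^{-1}(\lambda(x_k-c_k)+\dot\xi_k)$. As $a\ge\sigma^2\delta^2/2$, and $|x-c|\le1+|\xi|+|c|$ on the support, \eqref{tube} follows. It\^o's formula gives the last claim.
\end{proof}

In the rest of this section, $\alpha$ in \eqref{MF} may be a continuous function $[0,\infty)\to[1,\infty)$. We put
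\[
m_t:=\mm_{\alpha(t)}(\rho_t),\qquad R_0:=1+\rho_0(|\cdot|),\qquad T_0:=1+\tfrac2\lambda\log R_0 .
\]

\begin{theorem}\label{thm:bound}
For every $\rho_0\in\mathscr P_1$, equation \eqref{MF} has a unique strong solution. There is $\alpha_1=\alpha_1(f,d,\lambda,\sigma,\delta)\geq1$ such that, if $\alpha(\cdot)\ge\alpha_1$, then
\[
|m_t|+\rho_t(|\cdot|)\le C(1+R_0e^{-\lambda t/2})\qquad\forall\,t\ge0 .
\]
\end{theorem}

\begin{proof}
\textit{Step 1. (Well--posedness.)} The functions $e^{-\alpha f}$ and $xe^{-\alpha f}$ are bounded and Lipschitz, locally uniformly in $\alpha$. In particular $m_t$ is continuous along any solution. Since $\rho_0(\BB_{2R_0})\ge\frac12$, Lemma \ref{lem:tube} with constant paths gives, for any deterministic control,
\begin{equation}\label{mass0}
\PP(X_t\in\BB_{2R_0+1})\ge\tfrac12\exp\Big(-C\int_0^t(R_0^2+|c_s|^2)\,\rd s\Big).
\end{equation}
Write $m^c_t=\mm_{\alpha(t)}(\operatorname{Law}(X_t))$. If $|c_t|\le|m^c_t|$ for all $t$, then Lemma \ref{lem:m} and Gr\"onwall's inequality yield
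\begin{equation}\label{apriori}
|m^c_t|\le CR_0e^{Ct}.
\end{equation}
Fix $T$ and $R>CR_0e^{CT}$. For $c\in C([0,T];\BB_R)$ let $\Psi(c)_t$ be the projection of $\kappa m^c_t$ onto $\BB_R$. By \eqref{mass0} the denominator of $m^c_t$ is bounded below. The coefficients of \eqref{ctrl} are globally Lipschitz in $(x,c)$, so
\[
|\Psi(c)_t-\Psi(c')_t|^2\le C'\,\EE|X_t-X'_t|^2\le C''\int_0^t|c_s-c'_s|^2\rd s,
\]
with constants depending also on $T,R,\alpha$. An iterate of $\Psi$ is therefore a contraction. By \eqref{apriori}, the fixed points of $\Psi$ correspond exactly to the solutions of \eqref{MF}.

\textit{Step 2. (Uniform bound.)} Let $g(t)=1+R_0e^{-\lambda t/2}$ and $S=1+\sup_{t\le T}|m_t|/g(t)<\infty$. Compare $\OX$ with the stationary process of law $\Pi_0$, using Lemma \ref{lem:couple} with $\zeta=Sg$. This gives $\rho_t(|\cdot|)\le CSg(t)$ for $t\le T$.

Let $1\le t\le T$. At least half of the mass of $\rho_{t-1}$ lies in $\BB_{CSg(t)}$. Lemma \ref{lem:tube}, applied on $[t-1,t]$ to straight paths ending at $0$, gives $\rho_t(\BB_1)\ge\frac12\exp(-CS^2g(t)^2)$. By Lemma \ref{lem:m}, $|m_t|\le C+C\alpha_1^{-1/2}Sg(t)$. Together with \eqref{apriori} on $[0,1]$, this shows $S\le C+C\alpha_1^{-1/2}S$. For $\alpha_1$ large we get $S\le C$, for every $T$.
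\end{proof}

\subsection{A local law under a common control}

In this subsection $R\ge1$ is fixed, and constants may depend on it. Let $X^1,\dots,X^n$ solve \eqref{ctrl} with arbitrary initial positions, independent Brownian motions, and one common control with $|c_s|\le R$. The control may depend on the past of all the particles. For a single martingale, an adapted volatility can change the exponent of small--ball probabilities \cite{GPZ,AZ}. We show that this cannot happen to a swarm, at any scale above $n^{-1/d}$.

Fix $z\in\RR^d$ and use the coordinates $y_k=(x_k-z_k)/\ell_k$, where $\ell_k=1+|z_k|$. In these coordinates let $\mu_s$ be the empirical measure, and write $\LL_{c_s}=\sum_k(\mathsf a_k(s,y)\partial_{kk}+\mathsf b_k(s,y)\partial_k)$. Since $\delta+|z_k-c_k|$ is comparable to $\ell_k$, there is $\Lambda\ge2$, independent of $z$, with
\[
\Lambda^{-1}\le\mathsf a_k(s,0)\le\Lambda,\quad|\mathsf a_k(s,y)-\mathsf a_k(s,0)|\le\Lambda(|y|+|y|^2),\quad|\mathsf b_k(s,y)|\le\Lambda(1+|y|).
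\]
As in Levi's parametrix method, we freeze the coefficients at $y=0$. For $A\in(0,\infty)^d$ let
\[
G_A(y)=\prod_k(4\pi A_k)^{-1/2}e^{-y_k^2/(4A_k)},\qquad\mathcal R_s=\LL_{c_s}-\sum_k\mathsf a_k(s,0)\partial_{kk}.
\]
Note that $\partial_{A_k}G_A=\partial_{kk}G_A$. If $0<\varrho\le2$, $A\in[\varrho^2/(2\Lambda),\Lambda\varrho^2]^d$ and $\nu\in\{0,1\}^d$, then Gaussian scaling shows that $H=\varrho^{2|\nu|}\partial^\nu_AG_A$ satisfies
\begin{equation}\label{gauss}
|\mathcal R_sH|\le C\varrho^{-d-1}e^{-|y|/\varrho},\qquad\sum_k\mathsf a_k|\partial_kH|^2\le C\varrho^{-2d-2}e^{-|y|/\varrho}.
\end{equation}
For a final time $t$ and a scale $0<r\le1$, set
\begin{equation}\label{As}
\varrho(s)^2=r^2+t-s,\qquad A_k(s)=r^2+\int_s^t\mathsf a_k(u,0)\,\rd u .
\end{equation}
The vector $A(s)$ is not adapted, so It\^o's formula does not apply to $G_{A(s)}$. We get around this by taking a supremum over its possible values.

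\begin{lemma}\label{lem:freeze}
Let $0\le t_0<t\le1$. Suppose that $\EE\mu_s(\BB_u)\le Ku^d$ for all $s\in[t_0,t]$ and $u\ge\varrho(s)$. Then
\[
\EE\big|\mu_t(G_{A(t)})-\mu_{t_0}(G_{A(t_0)})\big|\le CK\sqrt{t-t_0}+C\sqrt{K/(nr^d)} .
\]
\end{lemma}

\begin{proof}
Let $s_0=t_0$, $\varrho_j=\varrho(s_j)$ and $s_{j+1}=\min\{t,\,s_j+\varrho_j^2/(2\Lambda^2)\}$. The $\varrho_j$ decrease geometrically until $t$ is reached. This takes finitely many steps, because $\varrho_j\ge r$.

On $[s_j,s_{j+1}]$ define the adapted process $\Gamma_s=\big(\int_{s_j}^s\mathsf a_k(u,0)\rd u\big)_k$. Its entries are at most $\varrho_j^2/(2\Lambda)$. For $A$ in the cube $Q_j=[\varrho_j^2/\Lambda,\Lambda\varrho_j^2]^d$, put
\[
\Delta_j(A)=\mu_{s_{j+1}}(G_{A-\Gamma_{s_{j+1}}})-\mu_{s_j}(G_A).
\]
This is a smooth function of $A$. Fix a deterministic $A\in Q_j$ and $\nu\in\{0,1\}^d$, and let $H_s=\varrho_j^{2|\nu|}\partial_A^\nu G_{A-\Gamma_s}$. By It\^o's formula, $\varrho_j^{2|\nu|}\partial_A^\nu\Delta_j(A)$ equals $\int_{s_j}^{s_{j+1}}\mu_s(\mathcal R_sH_s)\rd s$ plus a martingale increment. The Brownian motions being independent, its quadratic variation is $\frac2n\int_{s_j}^{s_{j+1}}\mu_s(\sum_k\mathsf a_k|\partial_kH_s|^2)\rd s$. The hypothesis gives $\EE\mu_s(e^{-|\cdot|/\varrho_j})\le CK\varrho_j^d$. Hence, by \eqref{gauss},
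\begin{equation}\label{block}
\varrho_j^{2|\nu|}\,\EE|\partial_A^\nu\Delta_j(A)|\le CK\frac{s_{j+1}-s_j}{\varrho_j}+C\sqrt{\frac K{n\varrho_j^d}} .
\end{equation}
The fundamental theorem of calculus, used in each variable, gives
\[
\sup_{Q_j}|\Delta_j|\le C\sum_{\nu\in\{0,1\}^d}\frac{\varrho_j^{2|\nu|}}{|Q_j|}\int_{Q_j}|\partial_A^\nu\Delta_j|\,\rd A .
\]
So $\EE\sup_{Q_j}|\Delta_j|$ also obeys the bound \eqref{block}. Now $A(s_j)\in Q_j$ and $A(s_j)-\Gamma_{s_{j+1}}=A(s_{j+1})$. The difference to be estimated is therefore $\sum_j\Delta_j(A(s_j))$. We conclude with $\sum_j(s_{j+1}-s_j)/\varrho_j\le2\sqrt{t-t_0}$ and $\sum_j\varrho_j^{-d/2}\le Cr^{-d/2}$.
\end{proof}

\begin{theorem}\label{thm:local}
There is $\tau_0=\tau_0(R)\in(0,1]$ such that the following hold for all $z\in\RR^d$, $0<\tau\le\tau_0$ and $r\ge n^{-1/d}$.
\begin{enumerate}
\item $\EE\,\#\{i:X^i_\tau\in\BB_r(z)\}\le C\tau^{-d/2}nr^d$.
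\item If $|z|\le R$, $r\le\sqrt\tau$, and all the particles start in $\BB_{\sqrt\tau}(z)$, then
\[
\PP\Big(\sum_{i=1}^ne^{-|X^i_\tau-z|^2/r^2}\le\frac{nr^d}C\Big)\le C\sqrt\tau+\frac C{\sqrt{nr^d}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\mathsf K$ be the supremum of $t^{d/2}r^{-d}\EE\mu_t(\BB_r)$ over $0<t\le\tau_0$ and $r\ge n^{-1/d}$. Then $\mathsf K\le n$, and radii $r\ge1$ contribute at most $1$. For $r\le1$ we have $\mathbf 1_{\BB_r}\le Cr^dG_{A(t)}$ and $G_{A(t/2)}\le Ct^{-d/2}$. Lemma \ref{lem:freeze} with $t_0=t/2$ and $K=\mathsf K(t/2)^{-d/2}$ gives
\[
\mathsf K\le C+C\sqrt{\tau_0}\,\mathsf K+C\sqrt{\mathsf K}.
\]
So $\mathsf K\le C$ if $\tau_0$ is small. As $|y|\le|x-z|$, this proves (1).

(2) Let $r'=r/(2+2R)$. We may assume $r'\ge n^{-1/d}$, since otherwise the claim is trivial for large $C$. Apply Lemma \ref{lem:freeze} on $[0,\tau]$ at the scale $r'$. Its hypothesis holds with $K=C\tau^{-d/2}$: for $s\ge\tau/2$ because $\mathsf K\le C$, and for $s\le\tau/2$ because $\varrho(s)^2\ge\tau/2$. The initial condition gives $\mu_0(G_{A(0)})\ge2b\tau^{-d/2}$ for a constant $b>0$. By Markov's inequality,
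\[
\PP\big(\mu_\tau(G_{A(\tau)})\le b\tau^{-d/2}\big)\le C\sqrt\tau+C(nr^d)^{-1/2}.
\]
Finally $\tau\le1$, and $G_{A(\tau)}(y)\le Cr^{-d}e^{-|x-z|^2/r^2}$ because $\ell_k\le1+R$.
\end{proof}

\subsection{Comparison with the Gibbs measure}

Define
\[
\gamma_\alpha:=\frac{e^{-\alpha f}\rd x}{\int e^{-\alpha f}},\qquad\ee_\alpha:=\gamma_\alpha(\dist(\cdot,\MM)),\qquad\omega_\alpha:=\ee_\alpha+\operatorname{diam}\MM .
\]
Outside the $\eps$-neighborhood of $\MM$ we have $f\ge2b$ for some $b>0$. Hence $\ee_\alpha\le\eps+Ce^{-2b(\alpha-1)}e^{\alpha b}/|\{f\le b\}|$ for $\alpha\ge1$. Thus $\ee_\alpha$ is bounded and tends to $0$. Fix $R_1$ such that $\BB_{R_1}$ contains the unit neighborhood of $\MM$ and $\gamma_\alpha(\BB_{R_1})\ge\frac12$ for all $\alpha\ge1$.

\begin{corollary}\label{cor:dens}
Let $\rho_t$ solve \eqref{MF} with $\rho_0\in\mathscr P_1$ and $\alpha=\alpha(t)\ge\alpha_1$. Let $\eta_t=e^{-\alpha f}\rho_t/\rho_t(e^{-\alpha f})$. For $t\ge T_0$ the law $\rho_t$ has a density, and
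\[
\rho_t\le C,\qquad\gamma_\alpha(\rho_t)\ge C^{-1},\qquad C^{-1}\mathbf 1_{\BB_{R_1}}\gamma_\alpha\le\eta_t\le C\gamma_\alpha .
\]
For any $h\in(0,1]$, the same holds for all $t\ge h$, with $C$ depending also on $h$ and $R_0$.
\end{corollary}

\begin{proof}
Take $h=1$ in the first case. Theorem \ref{thm:bound} provides $R\ge R_1$, with the stated dependence, such that $|\kappa m_s|\le R$ on $[t-h,t]$ and $\rho_{t-h}(\BB_R)\ge\frac12$. Fix $\tau\le\min\{\tau_0,h/2\}$ such that $C\sqrt\tau\le\frac14$ in Theorem \ref{thm:local}(2).

Apply Theorem \ref{thm:local}(1) on $[t-\tau,t]$ to $n\ge r^{-d}$ independent copies of $\OX$. We get $\rho_t(\BB_r(z))\le Cr^d$ for all $r$ and $z$. So $\rho_t$ has a density bounded by $C$.

Let $|z|\le R$. Lemma \ref{lem:tube} with straight paths gives $\rho_{t-\tau}(\BB_{\sqrt\tau}(z))\ge1/C$. Apply Theorem \ref{thm:local}(2), with $n$ large, to independent copies conditioned to lie in this ball at time $t-\tau$. We get $\int e^{-|x-z|^2/r^2}\rho_t(\rd x)\ge r^d/C$ for $r\le\sqrt\tau$. Letting $r\to0$ shows that $\rho_t\ge1/C$ a.e.\ on $\BB_R$. The remaining claims follow, since $\eta_t=\rho_t\gamma_\alpha/\gamma_\alpha(\rho_t)$.
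\end{proof}

\section{On the invariant measure}\label{sec:inv}

In this section $\alpha\ge1$ is constant. We identify the invariant measures, prove a stability estimate around them, and then let $t\to\infty$.

\subsection{Existence and explicit form}

\begin{theorem}\label{thm:exist}
The invariant probability measures of \eqref{MF} are exactly the $\Pi_c$ with $c=\kappa\mm_\alpha(\Pi_c)$. At least one exists, and all of them satisfy $|c|\le C$.
\end{theorem}

\begin{proof}
A stationary solution has a constant control, so the first claim follows from Lemma \ref{lem:couple}. By \eqref{Pi}, $\Pi_c(\BB_1)\ge C^{-1}(2+|c|)^{-d(2+\beta)}$. Lemma \ref{lem:m} then gives $|\mm_\alpha(\Pi_c)|^2\le C\log(2+|c|)$. This bounds the fixed points. It also shows that the continuous map $c\mapsto\kappa\mm_\alpha(\Pi_c)$ preserves a large ball, so Brouwer's theorem applies.
\end{proof}

\subsection{Stability in the uniform norm}

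The coefficient $a$ has a corner, which moves with the control. The next estimate is nevertheless linear in the displacement of the control.

\begin{lemma}\label{lem:stab}
Let $\rho_s$ be the law of \eqref{ctrl} for a deterministic control with $|c_s|\le R$. Let $|c_*|\le R$ and $0<\tau\le1$. Suppose that $U(s):=\|\rho_s-\Pi_{c_*}\|_{L^\infty}$ is bounded on $[t-\tau,t]$, and let $\zeta=\sup_{[t-\tau,t]}|c_s-c_*|$. Then, with $C$ depending also on $R$,
\[
U(t)\le C\tau^{-\frac{d+1}2}\WW_1(\rho_{t-\tau},\Pi_{c_*})+C\sqrt\tau\sup_{[t-\tau,t]}U+C\zeta .
\]
\end{lemma}

\begin{proof}
Write $\Pi=\Pi_{c_*}$ and $u_s=\rho_s-\Pi$. Fix $z$ and $r$. The vector $A(s)$ of \eqref{As} is now deterministic. Let $\varphi_s(x)=G_{A(s)}(y)/\prod_k\ell_k$, which is a probability density in $x$. It\^o's formula gives
\[
u_t(\varphi_t)=u_{t-\tau}(\varphi_{t-\tau})+\int_{t-\tau}^tu_s\big((\partial_s+\LL_{c_s})\varphi_s\big)\rd s+\int_{t-\tau}^t\Pi(\LL_{c_s}\varphi_s)\,\rd s .
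\]
We have $\operatorname{Lip}(\varphi_{t-\tau})\le C\tau^{-(d+1)/2}$. By \eqref{gauss}, $\|(\partial_s+\LL_{c_s})\varphi_s\|_{L^1}\le C(t-s)^{-1/2}$. These two bounds handle the first two terms.

For the third term, integrate by parts:
\[
\Pi(\LL_c\varphi)=-\sum_k\int J^c_k\,\partial_{x_k}\varphi\,\rd x,\qquad J^c_k=\partial_{x_k}\big(a(x_k-c_k)\Pi\big)+\lambda(x_k-c_k)\Pi .
\]
Here $J_k^{c_*}=0$, $a'(y)=\sigma^2(y+\delta\operatorname{sgn}y)$, and $\mathsf p+(1+|y|)|\mathsf p'|$ is bounded. Therefore
\[
|J^{c_s}_k|=|J^{c_s}_k-J^{c_*}_k|\le C\zeta+C\,\mathbf 1_{\{|x_k-c_{*,k}|\le\zeta\}} .
\]
The first part contributes at most $C\zeta$, since $\|\partial_{x_k}\varphi_s\|_{L^1}\le C(t-s)^{-1/2}$. For the second part, integrate first over the other coordinates, then over time, and only then over $x_k$. Since $|\dot A_k|\ge1/\Lambda$ and $\ell_k\ge1$, we have for $y_k\ne0$
\[
\int_{t-\tau}^t\int_{\RR^{d-1}}|\partial_{x_k}\varphi_s|\prod_{j\ne k}\rd x_j\,\rd s\le\Lambda\int_0^\infty\frac{|y_k|}{2A}\,\frac{e^{-y_k^2/(4A)}}{\sqrt{4\pi A}}\,\rd A=\frac\Lambda2 .
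\]
So the second part also contributes at most $C\zeta$. All constants are independent of $z$ and $r$, and $u_t(\varphi_t)\to u_t(z)$ for a.e.\ $z$ as $r\to0$.
\end{proof}

\subsection{Long--time limit}

\begin{theorem}\label{thm:long}
There is $C_*=C_*(f,d,\lambda,\sigma,\delta)$ with the following property. Let $\alpha\ge\alpha_1$, and suppose that
\begin{equation}\label{theta}
\theta_\alpha:=\lambda-C_*\kappa\,\omega_\alpha\ge\lambda/2 .
\end{equation}
Then \eqref{MF} has a unique invariant probability measure $\rho^\alpha_*$. For every $\rho_0\in\mathscr P_1$,
\begin{align*}
\WW_1(\rho_t,\rho^\alpha_*)&\le CR_0^2e^{-\theta_\alpha t}&&\forall\,t\ge0,\\
\|\rho_t-\rho^\alpha_*\|_{L^\infty}+\omega_\alpha^{-1}|\mm_\alpha(\rho_t)-\mm_\alpha(\rho^\alpha_*)|&\le CR_0^2e^{-\theta_\alpha t}&&\forall\,t\ge T_0 .
\end{align*}
\end{theorem}

\begin{proof}
The constants $C$ below do not depend on $C_*$. Let $\rho_*$ be any invariant measure, and write $m_*=\mm_\alpha(\rho_*)$, $\theta=\theta_\alpha$ and $U(t)=\|\rho_t-\rho_*\|_{L^\infty}$. By Theorems \ref{thm:bound} and \ref{thm:exist} and Corollary \ref{cor:dens}, the quantities $|m_t|$, $U(t)$ and $\WW_1(\rho_t,\rho_*)$ are at most $C$ for $t\ge T_0$.

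For $z\in\MM$ we have $\gamma_\alpha(|\cdot-z|)\le\omega_\alpha$. Corollary \ref{cor:dens}, applied to the stationary solution, then gives $|m_*-z|\le C\omega_\alpha$. Since $\gamma_\alpha((x-m_*)\rho_*)=0$, it follows that
\begin{equation}\label{lip}
|m_t-m_*|=\frac{\big|\gamma_\alpha\big((x-m_*)(\rho_t-\rho_*)\big)\big|}{\gamma_\alpha(\rho_t)}\le C\omega_\alpha U(t),\qquad t\ge T_0 .
\end{equation}

Fix $T>T_0$ and let $S=1+\sup_{[T_0,T]}e^{\theta(t-T_0)}U(t)<\infty$. By \eqref{lip}, the controls $\kappa m_t$ and $\kappa m_*$ differ on $[T_0,T]$ by at most $\zeta(t)=C\kappa\omega_\alpha Se^{-\theta(t-T_0)}$. Apply Lemma \ref{lem:couple} from time $T_0$, and use $\kappa\omega_\alpha=(\lambda-\theta)/C_*$. We obtain
\begin{equation}\label{w1}
\WW_1(\rho_t,\rho_*)+\zeta(t)\le C(1+S/C_*)\,e^{-\theta(t-T_0)},\qquad T_0\le t\le T .
\end{equation}
In Lemma \ref{lem:stab}, fix $\tau$ with $C\sqrt\tau e^\lambda\le\frac12$. Use that lemma and \eqref{w1} for $t\ge T_0+\tau$, and the bound $U\le C$ on $[T_0,T_0+\tau]$. This gives
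\[
S\le C+\tfrac12S+CS/C_* .
\]
Choosing $C_*=4C$ yields $S\le4C$ for every $T$.

As $e^{\theta T_0}\le e^\lambda R_0^2$, both estimates for $t\ge T_0$ follow from \eqref{lip} and \eqref{w1}. For $t\le T_0$, Theorem \ref{thm:bound} gives $\WW_1(\rho_t,\rho_*)\le C(1+R_0e^{-\lambda t/2})\le CR_0^2e^{-\lambda t}$. Finally, any other invariant measure lies in $\mathscr P_1$ and can be taken as $\rho_0$, which proves uniqueness.
\end{proof}

\begin{remark}
If $\sigma^2\ge2\lambda$, then $\rho_*^\alpha\notin\mathscr P_2$ by \eqref{Pi}. If $\sigma^2<2\lambda$ and $\rho_0\in\mathscr P_2$, the convergence is also exponential in $\WW_2$, uniformly in $\alpha$. Indeed, the $L^2$ distance $w$ to a synchronously coupled stationary solution satisfies $(w^2)'\le-2\lambda w^2+2\lambda w\zeta+\sigma^2(w+\zeta)^2$ with $\zeta=CR_0^2e^{-\lambda t/2}$.
\end{remark}

\begin{remark}
When $\MM$ is not a point, \eqref{theta} is a smallness condition on $\kappa$ which is uniform in $\alpha$. Some such condition is necessary. Let $d=1$ and $f(x)=(|x|-z)^2$ with $z>0$. As $\alpha\to\infty$,
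\[
\mm_\alpha(\Pi_c)\to F(c)=z\,\frac{\mathsf p(z-c)-\mathsf p(z+c)}{\mathsf p(z-c)+\mathsf p(z+c)},\qquad F'(0)=\frac{z(2\delta+(2+\beta)z)}{(\delta+z)^2}.
\]
If $\kappa(2+\beta)>1$ and $z$ is large, then $\kappa F(c)>c$ for small $c>0$. For large $\alpha$, the intermediate value theorem and symmetry then give at least three invariant measures.
\end{remark}

\section{Laplace's principle and global convergence}\label{sec:conv}

We begin with a Laplace principle that holds along the flow, for any set of minimizers.

\begin{theorem}\label{thm:laplace}
In the situation of Corollary \ref{cor:dens}, with the same times and the same dependence of the constants,
\[
\dist(m_t,\conv\MM)\le\eta_t(\dist(\cdot,\MM))\le C\ee_{\alpha(t)} .
\]
\end{theorem}

\begin{proof}
The function $\dist(\cdot,\conv\MM)$ is convex and at most $\dist(\cdot,\MM)$. Use Jensen's inequality and $\eta_t\le C\gamma_\alpha$.
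\end{proof}

\subsection{Single minimizer}

\begin{theorem}\label{thm:single}
Let $f$ satisfy Assumption \ref{A1} with $\MM=\{x_*\}$, and let $\lambda,\sigma,\delta>0$. There is $\alpha_0=\alpha_0(f,d,\lambda,\sigma,\delta)$ such that the following hold for all $\kappa\in(0,1]$ and $\rho_0\in\mathscr P_1$.
\begin{enumerate}
\item For constant $\alpha\ge\alpha_0$, the conclusions of Theorem \ref{thm:long} hold with $\theta_\alpha=\lambda-C_*\kappa\ee_\alpha\ge\lambda/2$. Moreover,
\begin{align*}
|\mm_\alpha(\rho_t)-x_*|&\le C\ee_\alpha&&\forall\,t\ge T_0,\\
|\EE[\OX_t]-\kappa x_*|\le\WW_1(\rho_t,\Pi_{\kappa x_*})&\le CR_0^2e^{-\theta_\alpha t}+C\kappa\ee_\alpha&&\forall\,t\ge0 .
\end{align*}
In particular, $\mm_\alpha(\rho_t)$ and $\kappa^{-1}\EE[\OX_t]$ tend to $x_*$ as $\min\{t,\alpha\}\to\infty$.
\item For every continuous schedule $\alpha(t)\ge1$ with $\alpha(t)\to\infty$, we have $\mm_{\alpha(t)}(\rho_t)\to x_*$ and $\WW_1(\rho_t,\Pi_{\kappa x_*})\to0$ as $t\to\infty$.
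\end{enumerate}
\end{theorem}

\begin{proof}
(1) Here $\omega_\alpha=\ee_\alpha\to0$, so \eqref{theta} holds for all $\kappa\le1$ once $\alpha$ is large. Theorem \ref{thm:laplace} gives the first bound. Applied to the stationary solution, it also gives $\WW_1(\rho^\alpha_*,\Pi_{\kappa x_*})\le\kappa|\mm_\alpha(\rho^\alpha_*)-x_*|\le C\kappa\ee_\alpha$. The triangle inequality yields the second bound.

(2) Restart the dynamics at a time after which $\alpha\ge\alpha_1$. The law at that time is in $\mathscr P_1$ by Lemma \ref{lem:couple}. Theorem \ref{thm:laplace} gives $m_t\to x_*$. Given $\zeta>0$, apply Lemma \ref{lem:couple} from a time after which $|m_t-x_*|\le\zeta$. It gives $\limsup_t\WW_1(\rho_t,\Pi_{\kappa x_*})\le C\zeta$.
\end{proof}

\begin{remark}[Sharpness]
We have $\frac{\rd}{\rd t}\EE[\OX_t]=-\lambda(\EE[\OX_t]-\kappa m_t)$. By Theorems \ref{thm:bound} and \ref{thm:laplace}, $m_t\to x_*$ boundedly for each $t>0$ as $\alpha\to\infty$. Hence
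\[
\liminf_{\alpha\to\infty}\WW_1(\rho_t,\rho_*^\alpha)\ge e^{-\lambda t}|\EE[\OX_0]-\kappa x_*| ,
\]
and no rate above $\lambda$ can hold with a prefactor uniform in $\alpha$. Next, let $d=1$, with $f(x)=x^2$ for $x\ge0$ and $f(x)=4x^2$ for $x<0$. The densities $\rho^\alpha_*$ are uniformly Lipschitz and uniformly positive near $0$. Rescaling $x$ by $\sqrt\alpha$ gives $\mm_\alpha(\rho^\alpha_*)/\ee_\alpha\to3/5$, so the order $\ee_\alpha$ is attained.
\end{remark}

\subsection{Multiple minimizers}

The convex hull in Theorem \ref{thm:laplace} cannot be removed.

\begin{assum}\label{A2}
We have $\MM=\{z_1,\dots,z_m\}$ with $m\ge2$. Near each $z_j$ the function $f$ is $C^2$, and $\nabla^2f(z_j)$ is positive definite. No $z_j$ lies in the relative interior of $\conv\MM$.
\end{assum}

The last condition holds for points in convex position, and so always when $m=2$. Assumptions \ref{A1} and \ref{A2} imply
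\begin{equation}\label{quad}
C^{-1}\dist(x,\MM)^2\le f(x)\le C\dist(x,\MM)^2\qquad\forall\,x\in\RR^d .
\end{equation}
For $0<b\le1/m$, the set $\mathcal K_b=\{\sum_jp_jz_j:p_j\ge b,\ \sum_jp_j=1\}$ is a compact subset of the relative interior of $\conv\MM$. Hence
\begin{equation}\label{Kb}
\dist(\mathcal K_b,\MM)>0 .
\end{equation}
Let $\mathcal V_1,\dots,\mathcal V_m$ be a Borel partition of $\RR^d$ such that $z_j$ is a nearest minimizer to each point of $\mathcal V_j$.

\begin{theorem}\label{thm:multi}
Under Assumptions \ref{A1} and \ref{A2}, there are $\alpha_2$ and $C$ such that
\[
\dist(\mm_\alpha(\rho_t),\MM)\ge1/C
\]
for all $\alpha\ge\alpha_2$, $\kappa\in(0,1]$, $\rho_0\in\mathscr P_1$ and $t\ge T_0$. In particular, \eqref{old2} fails.
\end{theorem}

\begin{proof}
By \eqref{quad}, both $\int_{\RR^d}e^{-\alpha f}$ and $\int_{\mathcal V_j\cap\BB_{R_1}}e^{-\alpha f}$ are comparable to $\alpha^{-d/2}$. Corollary \ref{cor:dens} therefore gives $p_j:=\eta_t(\mathcal V_j)\ge b$ for a constant $b>0$. Also $|m_t-\sum_jp_jz_j|\le\eta_t(\dist(\cdot,\MM))\le C\ee_\alpha$. Now use \eqref{Kb}.
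\end{proof}

\section{Finite--particle aspects}\label{sec:part}

A finite swarm can succeed where its mean--field limit fails, because a single particle may carry almost all the weight. The next theorem says exactly when it succeeds.

\begin{theorem}\label{thm:particle}
Let Assumptions \ref{A1} and \ref{A2} hold, and fix $\lambda,\sigma,\delta>0$ and $\kappa\in(0,1]$. Consider \eqref{particle} with $1\le\alpha=\alpha_N\to\infty$ and $\sup_N\EE\rho_0^N(|\cdot|^2)<\infty$. Let $t=t_N$ satisfy $\inf_Nt_N>0$. Assume that either $\sup_Nt_N<\infty$, or
\begin{equation}\label{cond}
\sigma^2(1+\kappa q)^2<2\lambda(1-\kappa q).
\end{equation}
Put $\mathsf d_N=\dist(\mm_\alpha(\rho^N_t),\MM)$. Along any sequence of integers $N\to\infty$:
\begin{enumerate}
\item if $N\alpha^{-d/2}\to0$, then $\mathsf d_N\to0$ in probability;
\item if $\inf N\alpha^{-d/2}>0$, then $\lim_{\eps\to0}\limsup_N\PP(\mathsf d_N\le\eps)=0$.
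\end{enumerate}
Thus $\mathsf d_N\to0$ in probability if and only if $N=o(\alpha^{d/2})$.
\end{theorem}

Condition \eqref{cond} holds for small $\kappa$ whenever $\sigma^2<2\lambda$. Under it, $t_N$ may grow arbitrarily fast.

\begin{proof}
Constants may now depend on all the fixed quantities in the statement, but not on $N$. Let $r=N^{-1/d}$ and $h=\min\{1,\inf_Nt_N\}$.

\textit{Step 1. (Reduction to a bounded control.)}
Let $c_s=\kappa\mm_\alpha(\rho^N_s)$, $S_s^2=\rho^N_s(|\cdot|^2)$ and $V_s=1+S_s^2$. Lemma \ref{lem:m} with $R=(1+\eps)S_s$ and Chebyshev's inequality give $|c_s|\le C_\eps+(1+\eps)\kappa qS_s$. By It\^o's formula, the drift of $V$ is at most
\[
-2\lambda S^2+2\lambda S|c|+\sigma^2(\delta\sqrt d+S+|c|)^2 .
\]
This is always at most $CV$. In particular the system, whose coefficients are locally Lipschitz, does not explode. Under \eqref{cond} the drift is at most $C-V/C$. In both cases of the theorem we get $\EE V_{t-h}\le C$. Since $e^{-Cs}V_s$ is a supermartingale, $\PP(\sup_{[t-h,t]}V>v)\le C/v$.

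Given $v$, choose $R\ge R_1$ such that $V_s\le v$ implies $|c_s|\le R$ and $\rho^N_s(\BB_R)\ge\frac12$. Modify the system on $[t-h,t]$ as follows: project the control onto $\BB_R$, and restart all the particles at $0$ if $V_{t-h}>v$. The two systems agree with probability at least $1-C/v$, and $v$ is arbitrary. So it suffices to prove (1) and (2) for particles driven by \emph{any} common control, under the conditions
\begin{equation}\label{reduced}
|c_s|\le R\ \text{ on }[t-h,t],\qquad\rho^N_{t-h}(\BB_R)\ge\tfrac12 .
\end{equation}
From now on constants may depend on $R$.

\textit{Step 2. (Counting particles near a minimizer.)}
Let $z\in\MM$. Theorem \ref{thm:local}(1) gives
\begin{equation}\label{up}
\EE\,\#\{i:X^i_s\in\BB_u(z)\}\le CNu^d\qquad\forall\,u\ge r,\ s\in[t-h/2,t].
\end{equation}
We claim that for each $\eps>0$ there is $L\ge1$ such that, for large $N$,
\begin{equation}\label{low}
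\PP\Big(\sum_ie^{-|X^i_t-z|^2/u^2}\le\frac{Nu^d}L\Big)\le\eps\qquad\forall\,u\in[Lr,1/L].
\end{equation}
Choose $\tau\le\min\{\tau_0,h/2\}$ with $C\sqrt\tau\le\eps/3$ in Theorem \ref{thm:local}(2). For each $i$ with $X^i_{t-h}\in\BB_R$, let $\xi^i$ be the straight path from $X^i_{t-h}$ to $z$ over $[t-h,t-\tau]$. Summing over these $i$, set
\[
\Phi_s=e^{k(s-t+h)}\frac1N\sum_i\phi_{\sqrt\tau}(X^i_s-\xi^i_s).
\]
By \eqref{tube}, $\Phi$ has a nonnegative drift for a suitable constant $k=k(\tau)$. Also $\Phi_{t-h}\ge\frac12$, and the martingale part of $\Phi$ has variance at most $C_\tau/N$. Hence, with probability at least $1-C_\tau/N$, the ball $\BB_{\sqrt\tau}(z)$ contains $n\ge e^{-k}N/4$ particles at time $t-\tau$. Condition on the set of their indices, and apply Theorem \ref{thm:local}(2) to them. This proves \eqref{low} for $L$ large.

Take $u=Lr$ in \eqref{low}. The sum then exceeds $1$ with probability at least $1-\eps$. By \eqref{up}, the expected contribution of the particles outside $\BB_{L'r}(z)$ tends to $0$ as $L'\to\infty$, uniformly in $N$. Therefore
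\begin{equation}\label{near}
r^{-1}\min_i|X^i_t-z|\ \text{ is tight as }N\to\infty .
\end{equation}

\textit{Step 3. (Proof of (2).)}
Let $\Theta=N\alpha^{-d/2}$ and $W_j=\sum_{i:X^i_t\in\mathcal V_j}e^{-\alpha f(X^i_t)}$. Here $r\le C\alpha^{-1/2}$, so \eqref{quad} and \eqref{up} give
\begin{equation}\label{weights}
\EE\sum_i\big(1+\sqrt\alpha\,\dist(X^i_t,\MM)\big)e^{-\alpha f(X^i_t)}\le C\Theta .
\end{equation}
We show that $\Theta/W_j$ is tight. Passing to subsequences, we may assume that $\Theta$ is bounded or tends to infinity. In the first case $\alpha r^2=\Theta^{-2/d}$ is bounded too, and \eqref{near} and \eqref{quad} suffice. In the second case, use
\[
W_j\ge\sum_ie^{-C\alpha|X^i_t-z_j|^2}-Ne^{-\alpha/C'} .
\]
The last term is $o(\Theta)$, and \eqref{low} applies with $u=(C\alpha)^{-1/2}$.

Let $p_j=W_j/\sum_kW_k$. By \eqref{weights} and the tightness just proved, each $1/p_j$ is tight, and so is $\sqrt\alpha\,|\mm_\alpha(\rho^N_t)-\sum_jp_jz_j|$. Now (2) follows from \eqref{Kb}.

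\textit{Step 4. (Proof of (1).)}
Now $\alpha r^2\to\infty$. Write $f_i=f(X^i_t)$, and let $i_*$ minimize $f_i$. In Appendix \ref{app} we prove that, for every $L\ge1$,
\begin{equation}\label{ties}
\lim_{\eps\to0}\limsup_{N\to\infty}\PP\big(\exists\,i\ne j:\ f_i,f_j\le Lr^2,\ |f_i-f_j|\le\eps r^2\big)=0 .
\end{equation}
By \eqref{near} and \eqref{ties}, we can choose $L$ and then $\eps$ so that the following holds for large $N$, with probability as close to $1$ as we wish: $f_{i_*}\le Lr^2/2$, and the event in \eqref{ties} does not occur. Treating the cases $f_i\le Lr^2$ and $f_i>Lr^2$ separately, we then have
\[
f_i-f_{i_*}\ge\eps'(r^2+f_i)\quad\forall\,i\ne i_*,\qquad\eps':=\min\Big\{\frac\eps{1+L},\frac14\Big\}.
\]
For large $N$ we have $\eps'\alpha r^2\ge1$ and $|X^{i_*}_t|\le C$. Thus
\[
|\mm_\alpha(\rho^N_t)-X^{i_*}_t|\le\sum_{i\ne i_*}|X^i_t-X^{i_*}_t|e^{-\alpha(f_i-f_{i_*})}\le Ce^{-\eps'\alpha r^2}\sum_i(1+|X^i_t|)e^{-f_i/r^2}.
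\]
The last sum has bounded expectation by \eqref{quad} and \eqref{up}, so the right--hand side tends to $0$ in probability. Since $\dist(X^{i_*}_t,\MM)\le C\sqrt L\,r$, this proves (1).
\end{proof}

\begin{remark}
The two--dimensional experiments of \cite{HKS} use at most $10^3$ particles, and $\alpha=10^{15}$ wherever its value is reported. Such values give $N\alpha^{-d/2}\le10^{-12}$. The selection of a minimizer observed there is consistent with case (1), and is not a property of the mean--field dynamics.
\end{remark}

\section{Conclusion}\label{sec:concl}

\subsection{Summary of the results}

With a unique minimizer, the mean--field rescaled CBO converges globally for all $\kappa\in(0,1]$ and $\lambda,\sigma,\delta>0$, from every law with a first moment. The estimates are uniform in $\alpha$, so the limits in time and temperature can be taken together. With several minimizers satisfying Assumption \ref{A2}, the mean--field consensus point stays between them. The particle system then selects a minimizer exactly when its spacing $N^{-1/d}$ is much larger than the width $\alpha^{-1/2}$ of the Gibbs weights.

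\subsection{Further research directions}

The following questions are not settled here.
\begin{itemize}
\item The threshold on $N$ when $\MM$ is a union of manifolds.
\item Theorem \ref{thm:particle} for unbounded times without \eqref{cond}.
\item Time--discrete schemes, and the dependence of the constants on $d$.
\end{itemize}

\appendix

\section{Absence of near ties}\label{app}

We prove \eqref{ties} under \eqref{reduced}. The tool is a small--ball bound of a type known for controlled martingales \cite{AZ}. We include its short proof.

\begin{lemma}\label{lem:small}
Let $H$ be a real It\^o process on $[0,v]$, $v\le1$, with drift $\mathsf b_s$ and $\rd\langle H\rangle_s=2\mathsf a_s\rd s$. For $\Lambda\ge1$, let $E$ be the event that $|\mathsf b_s|\le\Lambda$ and $\Lambda^{-1}\le\mathsf a_s\le\Lambda$ for a.e.\ $s$. Then
\[
\PP(E\cap\{|H_v|\le\eps\})\le C_\Lambda(\eps^2/v)^{\vartheta},\qquad\vartheta=1/(4\Lambda^2).
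\]
\end{lemma}

\begin{proof}
Let $u=\eps^2+v-s$ and $\psi(s,x)=u^{-\vartheta}e^{-x^2/(8\Lambda u)}$. Under the bounds defining $E$,
\[
\frac{(\partial_s+\mathsf a\,\partial_{xx}+\mathsf b\,\partial_x)\psi}\psi\le-\frac{x^2}{16\Lambda u^2}+\frac{|x|}{4u}\le\frac\Lambda4 .
\]
Stop $e^{-\Lambda s/4}\psi(s,H_s)$ as soon as these bounds have failed on a set of times of positive measure. The stopped process is a nonnegative supermartingale. It starts below $v^{-\vartheta}$, and on the event in question it ends above $\eps^{-2\vartheta}/C_\Lambda$.
\end{proof}

\begin{proof}[Proof of \eqref{ties}]
\textit{Step 1. (Few particles compete.)}
For $L_1\ge1$, let
\[
J=\{i:\dist(X^i_{t-r^2},\MM)\le L_1r\},\qquad w(x)=\sum_{z\in\MM}\big(1+|x-z|^2/r^2\big)^{-d}.
\]
Differentiation gives $\LL_cw\le Cr^{-2}w$ for $|c|\le R$. Hence $\EE[w(X^i_t)\mid\mathcal F_{t-r^2}]\le Cw(X^i_{t-r^2})$, where $(\mathcal F_s)$ is the underlying filtration. By \eqref{up} and a dyadic decomposition, for large $N$,
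\[
\EE\,\#J\le CL_1^d,\qquad\EE\sum_{i\notin J}w(X^i_t)\le CL_1^{-d}.
\]
By \eqref{quad}, $w\ge1/C_L$ on $\{f\le Lr^2\}$. So the probability that $f_i\le Lr^2$ for some $i\notin J$ is at most $C_LL_1^{-d}$. For fixed $L_1$, the number $\#J$ is tight. It therefore suffices to treat one pair $i\ne j$ in $J$, conditionally on $\mathcal F_{t-r^2}$, with a bound that is uniform in the conditioning.

\textit{Step 2. (One pair.)}
All probabilities are now conditional, and $N$ is so large that $L_1r\le1$. Put $Y^i_s=X^i_{t-r^2(1-s)}$ for $s\in[0,1]$. The coefficients of \eqref{ctrl} have linear growth and $Y^i_0$ is bounded. So Doob's inequality gives
\begin{equation}\label{osc}
\EE\sup_{s\in[1-v,1]}|Y^i_s-Y^i_1|^2\le Cr^2v,\qquad0<v\le1,
\end{equation}
and likewise for $j$. With $v=1$, this shows that $Y^i$ stays in a fixed ball except with probability $Cr^2$. Apply Lemma \ref{lem:small} to the first coordinate of $(Y^i-z)/r$, for each $z\in\MM$. For $0<b\le1$ we get
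\[
\PP\big(\dist(Y^i_1,\MM)\le br\big)\le Cb^{\vartheta_0}+Cr^2,
\]
with a fixed $\vartheta_0>0$. By \eqref{osc}, except with probability $Cv/b^2$, both particles stay within $br/2$ of their final positions during $[1-v,1]$.

Suppose that neither exceptional event occurs, and that $f_i,f_j\le Lr^2$. Then, throughout $[1-v,1]$, both particles are within $C_Lr$ of $\MM$, and $\dist(Y^i_s,\MM)\ge br/2$. Let $\tilde f\in C_c^2(\RR^d)$ agree with $f$ near $\MM$, and set $H_s=r^{-2}(\tilde f(Y^i_s)-\tilde f(Y^j_s))$. Its drift is $\LL_c\tilde f(Y^i_s)-\LL_c\tilde f(Y^j_s)$, which is bounded. Its coefficient $\mathsf a_s$ is
\[
\mathsf a_s=r^{-2}\sum_{l\in\{i,j\}}\sum_{k=1}^da(Y^l_{s,k}-c_k)\,|\partial_k\tilde f(Y^l_s)|^2 .
\]
Near $\MM$, $|\nabla f|$ is comparable to $\dist(\cdot,\MM)$. So for large $N$ we have $b^2/C\le\mathsf a_s\le C_L$ on the event considered. Lemma \ref{lem:small} on $[1-v,1]$ now gives
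\[
\PP\big(f_i,f_j\le Lr^2,\ |f_i-f_j|\le\eps r^2\big)\le Cb^{\vartheta_0}+Cr^2+\frac{Cv}{b^2}+C_{b,L}\Big(\frac{\eps^2}v\Big)^{\vartheta(b,L)}
\]
with $\vartheta(b,L)>0$. Let $N\to\infty$, then $\eps\to0$, then $v\to0$, and finally $b\to0$.
\end{proof}

\end{document}
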